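# The cost of relaxing the row constraints for flow admission in wireless adhoc networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a wireless network whose interference is described by a conflict graph, a set of link demands can be scheduled in unit time if the demands in every closed neighborhood sum to at most $1$. We ask how far these *row constraints* can be relaxed. Suppose the sums may reach $1+\varepsilon$, and every closed neighborhood, taken by itself, can be scheduled in unit time. We prove that in the worst case the network needs time $1+(1+o(1))\varepsilon^3$ as $\varepsilon\to0$. No distributed test of fixed radius reduces the error term by more than an absolute constant factor.

Slotted schedules obey a different law. If the demands are integers, and every closed neighborhood fits in $c$ slots and has total demand at most $c+k$, then $c+O(k^2/c)$ slots suffice. The worst case is $c+(\frac14+o(1))k^2/c$ when $c^{3/4}\le k=o(c)$. These bounds describe what happens beyond the threshold $k\approx\sqrt c$ in a coloring theorem of Molloy and Reed.

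## 1. Introduction

Applications such as voice and video need a guaranteed bandwidth. Before a wireless network gives this guarantee, an admission control mechanism must decide whether the requested demands can all be served, given that nearby links cannot transmit together. In an adhoc network, each link should make its part of the decision from information about its own vicinity.

The simplest such mechanism is given by the row constraints. Each link adds its own demand to those of the links it interferes with, and checks that the total does not exceed the time available. Ganesan [7] determined the worst-case performance of this test. He also showed that it has a little room to spare: unless the conflict graph (assumed connected) is complete or an odd cycle, each link may leave its smallest neighboring demand out of the sum.

We study what happens when the sums are allowed to exceed the available time by a fixed fraction. Each link must then also check that its own neighborhood can be scheduled. These checks do not imply that the whole network can be scheduled, and our aim is to find the size of the shortfall.

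Section 2 shows that the relaxed constraints are the best test of their kind and gives a lower bound on their error. Section 3 develops the structure needed for upper bounds. Sections 4 and 5 determine the worst-case performance for fractional and slotted schedules. Section 6 gives examples for tests of larger radius, and Section 7 restates the results as coloring bounds.

### 1.1 Model and problem formulation

Let $G_C=(L,L')$ be a finite conflict graph. Its vertices are links, and adjacent links cannot be active at the same time. Link $\ell$ demands to be active for time $\tau(\ell)\ge0$. A *schedule* assigns durations to independent sets of $G_C$. The least total duration of a schedule meeting all demands is denoted by $T^*(\tau)$.

**Notation.** We write $\Gamma(v)$ for the set of neighbors of $v$, and put $\Gamma[v]=\Gamma(v)\cup\{v\}$ and $\tau(W)=\sum_{v\in W}\tau(v)$. The chromatic number and fractional chromatic number are $\chi$ and $\chi_f$. Let
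$$T_{\rm row}(\tau)=\max_{\ell}\tau(\Gamma[\ell]).$$
For $r\ge1$, let $T_r(\tau)$ be the largest value of $T^*$ over the restrictions of $\tau$ to balls of radius $r$ in $G_C$. Since the row constraints are sufficient [9, 10],
$$T_1(\tau)\le T_2(\tau)\le\dots\le T^*(\tau)\le T_{\rm row}(\tau).$$

The *relaxed row constraints* of radius $r$ are
$$T_{\rm row}(\tau)\le1+\varepsilon,\qquad T_r(\tau)\le1. \tag{1}$$
Their worst-case performance $\beta_r(\varepsilon)$ is the supremum of $T^*(\tau)$ over all conflict graphs and all $\tau$ satisfying (1). Dividing the right-hand sides of (1) by $\beta_r(\varepsilon)$ gives a sufficient condition for feasibility in unit time on every conflict graph, and no smaller divisor does.

**Slotted schedules.** Suppose the demands are integers and time comes in indivisible unit slots. Replace each link $\ell$ by a clique of $\tau(\ell)$ vertices, and join the cliques of adjacent links completely. A slotted schedule is then a proper coloring of this *blow-up*.

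For integers $c\ge1$ and $k\ge0$, call $G$ a *$(c,k)$-graph* if every closed neighborhood has at most $c+k$ vertices and induces a $c$-colorable graph. Let $f(c,k)$ be the largest chromatic number of a $(c,k)$-graph. This is the slotted counterpart of $\beta_1$. Greedy coloring gives $f(c,k)\le c+k$.

### 1.2 Prior work and our contributions

The row constraints are due to Hamdaoui and Ramanathan [10] and to Gupta, Musacchio and Walrand [9]. Our starting point is their strengthening in [7, Section 2.2]. That paper also asks how performance depends on the amount of information available to a link. For primary interference this tradeoff is worked out in [8].

The best earlier upper bound on $\beta_1$ that we know of is $\beta_1(\varepsilon)\le1+\varepsilon/2$. It follows from the inequality $\chi_f\le(\Delta+1+\omega)/2$ of Molloy and Reed [14, Chapter 21], where $\Delta$ is the maximum degree and $\omega$ the clique number.

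The closest earlier work concerns ordinary coloring. Molloy and Reed [15] proved that $f(c,k)=c$ when $c$ is large and $k\le\sqrt c-O(1)$. This threshold is essentially sharp, by constructions going back to Emden-Weinert, Hougardy and Kreuter [4]. Bamas and Esperet [2] treat the distributed version. For $k$ much larger than $\sqrt c$, even Reed's conjecture [16] would give only $f(c,k)\le c+\lceil k/2\rceil$.

We prove the following.

- For fractional schedules, $\beta_1(\varepsilon)=1+\varepsilon^3+O(\varepsilon^{10/3})$ as $\varepsilon\to0$ (Theorem 6).
- For slotted schedules, $f(c,k)\le c+Ck^2/c$ for all $c$ and $k$, with $C$ an absolute constant (Theorem 7). If $c^{3/4}\le k=o(c)$, then $f(c,k)=c+(\frac14+o(1))k^2/c$ (Theorem 8).
- A larger radius changes neither exponent. For every $r$ and $0<\varepsilon\le1$ we have $\beta_r(\varepsilon)\ge1+10^{-5}\varepsilon^3$. A slotted lower bound of order $k^2/c$ holds for every $r$ when $16\sqrt c\le k\le c$ (Theorem 9).

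Several of our tools are borrowed. The decomposition into near-cliques and the use of a random coloring to repeat colors in sparse neighborhoods come from [16, 14]. Contracting color classes within a near-clique, and joining outside vertices that have many neighbors in it, are devices from [15]. Independent transversals were used to hit large cliques by Rabern and by King (see [13]). Our examples build on the "reducers" of [4, 15]; see also [5]. The main new steps are the balanced partition of Lemma 4 and the borrowing arguments of Sections 4 and 5, which yield the two exponents and the sharp constants.

## 2. Relaxed row constraints

In a *distance-$r$ algorithm*, each link accepts or rejects as a function of the entire conflict graph and of the demands within distance $r$ of it. A demand vector is admitted if every link accepts. The constraints (1) form such an algorithm, and they admit every $\tau$ with $T^*(\tau)\le1$ and $T_{\rm row}(\tau)\le1+\varepsilon$. No algorithm with this property is more selective.

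**Proposition 1.** *Suppose a distance-$r$ algorithm admits every $\tau$ with $T^*(\tau)\le1$ and $T_{\rm row}(\tau)\le1+\varepsilon$. Then it admits every $\tau$ satisfying (1). Hence the supremum of $T^*$ over the vectors it admits is at least $\beta_r(\varepsilon)$.*

*Proof:* Let $\tau$ satisfy (1) and fix a link $\ell$. Setting all demands at distance more than $r$ from $\ell$ to zero gives a vector that must be admitted. The link $\ell$ cannot distinguish this vector from $\tau$, so it accepts $\tau$. ∎

A small network already forces a cubic error at radius one.

**Proposition 2.** *If $0<\varepsilon\le1/2$, then $\beta_1(\varepsilon)\ge1+\varepsilon^3/(1+\varepsilon)$.*

*Proof:* Put $s=\lceil1/\varepsilon\rceil$ and $p=\varepsilon/(s-1)\le\varepsilon$. Take a star with center $x$ and leaves $y_1,\dots,y_s$, a clique $z_1,\dots,z_s$, and the edges $y_iz_i$. Let
$$\tau(x)=1-p,\qquad\tau(y_i)=p,\qquad\tau(z_i)=1/s.$$
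The row sums at $x,y_i,z_i$ are $1+\varepsilon$, $1+1/s$ and $1+p$, all at most $1+\varepsilon$. Each closed neighborhood is a star or a clique with a pendant vertex. Since $p+1/s\le1$, each can be scheduled in unit time.

Give $x$ weight $s-1$ and every other link weight $1$. Every independent set has weight at most $s$. Therefore
$$T^*(\tau)\ge\frac{(s-1)(1-p)+sp+1}{s}=1+\frac{\varepsilon}{s(s-1)}\ge1+\frac{\varepsilon^3}{1+\varepsilon}.\qquad∎$$

## 3. Structure of the conflict graph

We use three published results.

- **Critical graphs** (Gallai [6]). An $m$-critical graph whose complement is connected has at least $2m-1$ vertices.
- **Independent transversals** (Haxell [11]). If the vertices of a graph of maximum degree at most $D$ are partitioned into nonempty parts of size at least $2D$, then some independent set meets every part.
- **Strong coloring** (Haxell [12]; see also [1]). If the vertices of a graph of maximum degree at most $D$ are partitioned into parts of size at most $b$, where $b\ge3D$ is an integer, then there is a proper $b$-coloring that repeats no color within a part.

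We also use the Lovász Local Lemma, McDiarmid's bounded differences inequality and the Chernoff bounds. The upper tail is needed in the following form. Suppose $X_1,\dots,X_n\in[0,1]$ are revealed in order, and their conditional expectations given the past are bounded by constants with sum at most $\mu$. Then for $a\ge\mu$,
$$\Pr\Big(\sum X_i\ge a\Big)\le e^{a-\mu}(\mu/a)^a. \tag{2}$$

Fix
$$\gamma=1/25,\qquad\eta=1/3000,\qquad K=10^{14}.$$
Throughout this section, $G$ is a $(c,k)$-graph with $k\ge c^{1/3}$, and $\varepsilon=k/c$ is smaller than a suitable absolute constant. This forces $c$ to be large. All implied constants are absolute.

### 3.1 Blocks and classes

Call $v$ *dense* if it has degree at least $c-k$ and $\Gamma(v)$ contains at most $Kkc$ nonadjacent pairs. The next lemma is a form of Reed's decomposition [16].

**Lemma 3.** *There are disjoint vertex sets, called blocks, that cover the dense vertices and are such that, for each block $A$:*

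*(a) $\big||A|-c\big|=O(k)$, and $O(kc)$ edges leave $A$;*

*(b) a vertex lies in $A$ if and only if it has at least $(1-\gamma)c$ neighbors in $A$.*

*Proof:* Let $v$ be dense. The degree bound and the definition of density show that $O(kc)$ edges leave $\Gamma[v]$. Let $B_v$ consist of the vertices of $\Gamma[v]$ with at least $(1-\gamma/2)c$ neighbors in $\Gamma[v]$. Then $v\in B_v$.

Each vertex of $\Gamma[v]\setminus B_v$ has at least $\gamma c/3$ non-neighbors in $\Gamma[v]$, so there are $O(k)$ such vertices. Hence $O(kc)$ edges leave $B_v$, and every vertex of $B_v$ has at least $(1-\gamma/2)c-O(k)$ neighbors in $B_v$.

Starting from $B_v$, repeatedly add a vertex having at least $(1-\gamma)c$ neighbors in the current set. Each addition reduces the number of leaving edges by at least $c/2$. The process therefore stops after $O(k)$ steps, at a set $A_v$ satisfying (a) and (b).

It remains to show that $A_v=A_w$ whenever these sets meet. A common vertex has at least $2(1-\gamma)c-(c+k)\ge c/2$ neighbors in $A_v\cap A_w$. Thus $|A_v\cap A_w|\ge c/2$, and by (a) and (b) every vertex of $A_v$ has at least $c/4$ neighbors in $A_w$. Since $O(kc)$ edges leave $A_w$, we get $|A_v\setminus A_w|=O(k)$.

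Every vertex of $B_v$ now has at least $(1-\gamma/2)c-O(k)$ neighbors in $A_w$, and so lies in $A_w$. By induction, so does every vertex added to $B_v$. Hence $A_v\subseteq A_w$, and equality follows by symmetry. ∎

Let $S$ be the set of vertices in no block. For a vertex $u$ in a block, let $e(u)$ be the number of its *outside neighbors*, meaning its neighbors outside that block. By Lemma 3(b),
$$e(u)\le\gamma c+k\le c/20.$$
For a subset $Z$ of a block, put $e(Z)=\sum_{u\in Z}e(u)$. Call $Z$ *heavy* if $e(Z)>c/10$.

**Lemma 4.** *Every block $A$ can be partitioned into $c$ independent sets, called classes and possibly empty, such that:*

*(a) there are $O(\varepsilon k)$ heavy classes, with at most $(1+O(\varepsilon))k$ vertices in total;*

*(b) if there is a heavy class, then every vertex $u$ in a heavy class or a singleton class has a neighbor in all but $O(\varepsilon k)$ classes, and so $e(u)\le(1+O(\varepsilon))k$;*

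*(c) at least $c/3$ classes $Z$ satisfy $|Z|\le1$ and $e(Z)=O(k)$.*

*Proof:* We first show that $G[A]$ is $c$-colorable. Otherwise it has a $(c+1)$-critical subgraph $F$, which is a join of critical graphs with connected complements. Any such factor other than a single vertex has chromatic number $m\ge3$. By Gallai's theorem it has at least $2m-1\ge5m/3$ vertices. Since $|A|<5c/3$, some factor is a single vertex $v$. Then $F$ lies in $\Gamma[v]$, which is $c$-colorable, a contradiction.

Choose a partition of $A$ into $c$ independent sets that minimizes the sum of the squares of their sizes. Since moving one vertex cannot reduce this sum,
$$\text{a vertex in a class of size }s\text{ has a neighbor in every class of size at most }s-2. \tag{3}$$
In particular, if some class has two or more vertices, then no class is empty. Thus at most $\max(0,|A|-c)=O(k)$ classes have two or more vertices. Together with $e(A)=O(kc)$, this gives (c).

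For (a) and (b) we may assume that there is a heavy class. Any heavy class has at least three vertices. By (3), its vertices are adjacent to all of the $c-O(k)$ singleton classes, so they have $O(k)$ outside neighbors each. Every heavy class therefore has size $\Omega(1/\varepsilon)$, which is at least $4$.

Let $\{v\}$ be a singleton class. By (3), $v$ is adjacent to every vertex in a class of size at least $3$. It also has a neighbor in every other class of size at most $2$. If not, move $v$ into that class, which raises the sum of squares by at most $4$. Then move one vertex of a heavy class into the emptied class, which lowers the sum by at least $6$. This contradicts minimality.

Counting the vertices of $\Gamma[v]$ now gives
$$\sum_{|Z|\ge3}(|Z|-1)\le k.$$
Hence only $O(\varepsilon k)$ classes have size $\Omega(1/\varepsilon)$, and (a) follows. Statement (b) follows from (3) for heavy classes, and from the preceding paragraph for singleton classes. ∎

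### 3.2 Coloring when no class is heavy

Put $t=\lfloor\varepsilon^4c\rfloor$.

**Lemma 5.** *Let $q$ be an integer with $c-k\le q\le c+k$. Suppose that in each block we are given $q$ disjoint independent sets, possibly empty, none of them heavy. Then these sets and the vertices of $S$ can be assigned colors from a palette of size $q+t$ so that sets in the same block get different colors and the resulting partial coloring of $G$ is proper.*

*Proof:* Form a graph $H$ as follows. In each block, replace each given set by a single vertex that inherits its outside neighbors, delete the rest of the block, and make the $q$ new vertices a clique. In this proof, "clique" means one of these cliques. It suffices to color $H$ with $q+t$ colors.

For each clique $Q$:

- each vertex of $Q$ has at most $c/10$ neighbors outside $Q$;
- $O(kc)$ edges leave $Q$;
- each vertex outside $Q$ has fewer than $(1-\gamma)c$ neighbors in $Q$.

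A vertex outside $Q$ is *attached* to $Q$ if it has at least $\eta c$ neighbors in $Q$. Each clique has $O(k)$ attached vertices, and each vertex is attached to $O(1)$ cliques. Obtain $H^+$ from $H$ by joining any two vertices attached to a common clique. This raises each degree by $O(k)$, so $H^+$ has maximum degree at most $2c$.

*Step 1: nonadjacent pairs.* Let $v\in S$ have neighborhood $N$ in $H$, with $|N|\ge q$. We claim that $N$ contains at least
$$m=\lceil\eta Kkc/40\rceil$$
pairs that are nonadjacent in $H^+$.

Suppose first that $|N\cap Q|\ge\eta c/2$ for some clique $Q$. We also have $|N\setminus Q|\ge\gamma c/2$. Only $O(kc)$ edges of $H^+$ run between these two sets, so there are $\Omega(c^2)$ nonadjacent pairs, which is enough.

Suppose now that $|N\cap Q|<\eta c/2$ for every $Q$. Call $u\in N$ *special* if it lies in a clique or is attached to one. If $u$ lies in a clique, it has at most $\eta c/2+c/10$ neighbors of $H$ in $N$. If $u\in S$ is attached to a clique, it has at most $c+k-\eta c/2$ such neighbors. In both cases $u$ is nonadjacent in $H^+$ to at least $\eta c/4$ other vertices of $N$. This proves the claim if at least $Kk/5$ vertices are special.

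Otherwise, the non-special vertices of $N$ form a subset of $\Gamma_G(v)$ that omits at most $2k+Kk/5\le Kk/4$ vertices. On this subset $H^+$ and $G$ agree. The vertex $v$ is not dense and has degree at least $c-k$, so $\Gamma_G(v)$ contains more than $Kkc$ nonadjacent pairs. At most $Kkc/2$ of them involve an omitted vertex, and the claim follows.

*Step 2: a random partial coloring.* Give each vertex of $H$ an independent uniform label from $\{1,\dots,c\}$. Let $h=\lfloor\gamma c/8\rfloor$. For $i\le h$, let $I_i$ be the set of vertices with label $i$ that have no $H^+$-neighbor with label $i$.

Reveal the sets of vertices with labels $1,2,\dots,h$ in turn. At step $i$, given the past, the unrevealed vertices receive label $i$ independently, with a probability between $1/c$ and $2/c$.

For $v$ and $N$ as in Step 1, let $E_v$ be the event that fewer than $2k$ of the sets $I_i$ contain two vertices of $N$. Fix $m$ of the pairs from Step 1. The expected number of them with both labels above $h$ is at least $3m/4$. If $u$ lies in $d_u$ of the pairs, then $\sum d_u^2\le4cm$. By McDiarmid's inequality, at least $m/2$ pairs stay unrevealed through step $h$, except with probability at most $e^{-m/(32c)}=e^{-\Omega(k)}$.

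Call step $i$ a success if both vertices of one of the pairs receive label $i$, and no other vertex in $N$ or in their $H^+$-neighborhoods does. These events are disjoint for different pairs. As long as $m/2$ pairs are unrevealed, the conditional probability of success is at least
$$\frac m2\cdot\frac1{c^2}\Big(1-\frac2c\Big)^{6c}\ge\frac{e^{-13}m}{c^2}.$$
Our choice of $K$ gives $he^{-13}m/c^2\ge4k$. Comparison with a binomial variable yields $\Pr(E_v)\le e^{-\Omega(k)}\le c^{-5}$.

Call $i\le h$ *bad* for $Q$ if the vertices with label $i$ that are neither in $Q$ nor attached to $Q$ send at least $\gamma c/4=30\eta c$ edges of $H$ to $Q$. Given the past, this number of edges divided by $\eta c$ is a sum of independent variables in $[0,1]$ with mean $O(\varepsilon)$. By (2), $i$ is bad with conditional probability $O(\varepsilon^{30})$.

Let $E_Q$ be the event that more than $t$ labels are bad for $Q$. Since $t+1>\varepsilon^4c$,
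$$\Pr(E_Q)\le\Big(\frac{ec\cdot O(\varepsilon^{30})}{t+1}\Big)^{t+1}\le\varepsilon^{25(t+1)}\le c^{-5}.$$
The last inequality is immediate if $\varepsilon\le c^{-1/5}$. Otherwise it holds because $t+1>c^{1/5}$.

The event $E_v$ is determined by the labels within $H^+$-distance two of $v$. The event $E_Q$ is determined by the labels within distance two of any fixed vertex of $Q$. So each event is mutually independent of all but $O(c^4)$ others. By the Local Lemma, we may fix a labeling for which none of them occurs.

*Step 3: completing the coloring.* For $i=1,\dots,h$ in turn, we enlarge $I_i$ to an independent set of $H$ that meets every clique for which $i$ is not bad. The sets $I_1,\dots,I_h$ will remain disjoint.

Let $Q$ be such a clique that $I_i$ does not yet meet. As $I_i$ is still independent in $H^+$, it contains at most one vertex attached to $Q$. Thus at most $(1-\gamma)c+\gamma c/4$ vertices of $Q$ have an $H$-neighbor in $I_i$. At most $h$ vertices of $Q$ lie in the other sets $I_j$. Only $O(k)$ vertices of $Q$ have more than $\gamma c/8$ neighbors outside $Q$.

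After discarding all of these, at least $\gamma c/4$ candidates remain in $Q$. Apply the independent transversal theorem to the edges of $H$ between candidates in different cliques, and add the transversal to $I_i$.

Give the vertices of $I_i$ color $i$. Each clique now has at most $q-h+t$ uncolored vertices, and $q-h+t\ge3c/10$. The strong coloring theorem colors all of these with $q-h+t$ further colors.

Finally, color the rest of $S$ greedily. A vertex of $S$ either has degree less than $q$ in $H$, or has at least $2k$ repeated colors among its fewer than $c+k$ neighbors. In both cases it sees fewer than $q$ colors. ∎

### 3.3 Deferred classes and donors

Both sharp upper bounds start from the following partial coloring. Assume $\varepsilon k\ge1$ and put $\xi=\varepsilon^{1/3}$.

Choose an integer $P=\Theta(\varepsilon k)$ that is at least the number of heavy classes in any block. In each block, *defer* exactly $P$ classes: all the heavy ones, and as many classes from Lemma 4(c) as are needed. The remaining $c-P$ classes are *base classes*. Lemma 5 gives a coloring $\varphi$ of $S$ and the base classes with
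$$c-P+t$$
colors, in which the base classes of a block have distinct colors.

A base class $Z$ is a *donor* if $e(Z)\le\xi c/6$. At most $O(k/\xi)=O(\xi^2c)$ classes of a block violate this inequality. Hence every block has at least $(1-\xi)c$ donors.

## 4. Worst-case performance of the relaxed row constraints

We can now show that the network of Proposition 2 is asymptotically the worst one.

**Theorem 6.** *As $\varepsilon\to0$,*
$$\beta_1(\varepsilon)=1+\varepsilon^3+O(\varepsilon^{10/3}).$$

*Proof:* The lower bound is Proposition 2. For the upper bound, let $\tau$ satisfy (1) with $r=1$. By monotonicity and continuity we may assume that $\varepsilon$ and $\tau$ are rational. Each closed neighborhood then has a rational schedule of duration at most $1$.

Let $c$ be a large common multiple of all the denominators involved, and put $k=\varepsilon c$. The blow-up $G$ for the demands $c\tau$ is a $(c,k)$-graph, and $T^*(\tau)\le\chi_f(G)/c$. So it suffices to give every vertex of $G$ one unit of time within total duration $c+(1+O(\xi))\varepsilon^2k$.

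Take the coloring $\varphi$ of Section 3.3, and regard each color as a slot of length $1$. Each deferred class will borrow time from the slots of the donors in its own block. A donor is silent during the time borrowed from it, and classes of the same block borrow disjoint sets of time. This prevents conflicts within blocks. When checking conflicts with outside neighbors, we treat every vertex colored by $\varphi$ as active throughout its slot.

To take a *proportional subset* of a set $D$ of time, cut $D$ at the endpoints of all slots and of all intervals chosen so far, and take the same fraction of each resulting interval.

Process the deferred classes one at a time. Each will borrow at most $2$ units. Hence the unborrowed donor time of a block always has length at least $(1-\xi)c-2P\ge(1-3\xi/2)c$. Let $Z$ be the current class.

*Case 1: $e(Z)\le(1-2\xi)c$.* Let $D$ be the unborrowed donor time of its block during which no outside neighbor of $Z$ is active. Each vertex is active for at most one unit, so $D$ has length at least $\xi c/2$. The class borrows a proportional subset of $D$ of length $1$, and all its vertices use this subset.

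*Case 2: $e(Z)>(1-2\xi)c$.* Then $Z$ is heavy. Let $D$ be all the unborrowed donor time of its block. By Lemma 4(b), there is a rational $\pi=(1+O(\xi))\varepsilon$, the same for all classes, such that
$$\frac{e(u)}{(1-3\xi/2)c}\le\pi\qquad\text{for all }u\in Z.$$
The class borrows a proportional subset $J$ of $D$ of length $1/(1-\pi)$. The outside neighbors of any one vertex $u\in Z$ occupy at most a fraction $\pi$ of $D$, and hence of $J$. So $u$ can be given one conflict-free unit of time inside $J$. Different vertices of $Z$ may use different parts of $J$.

By Lemma 4(a) and (b), the heavy classes of a block send at most $(1+O(\varepsilon))k^2$ edges out of it. Thus Case 2 occurs at most $(1+O(\xi))\varepsilon k$ times per block. Each occurrence borrows $1+(1+O(\xi))\varepsilon$ units. The total borrowed in any block is therefore at most a rational number
$$P'=P+(1+O(\xi))\varepsilon^2k.$$

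It remains to repay the donors. In either case a class takes at most $2/(\xi c)$ from each slot, so each donor is owed at most $2P/(\xi c)$. A donor is adjacent to at most $\xi c/6$ donors of other blocks, and together these are owed at most $P/3\le P'/3$.

All the debts are rational. Choose $n$ so that $P'$ and all the debts are multiples of $1/n$, and replace a donor that is owed $j/n$ by $j$ copies. Each block has at most $nP'$ copies, and each copy is adjacent to at most $nP'/3$ copies in other blocks. The strong coloring theorem repays all the debts in $nP'$ additional slots of length $1/n$.

The total duration is
$$(c-P+t)+P'=c+t+(1+O(\xi))\varepsilon^2k.$$
Since $t\le\varepsilon^3k$, the theorem follows. ∎

## 5. Slotted schedules

In Case 2 above, a heavy class resolved its conflicts by using about $\varepsilon$ extra units of time. With indivisible slots, a class that is split needs a whole extra slot. This changes the exponent.

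**Theorem 7.** *There is an absolute constant $C$ such that $f(c,k)\le c+Ck^2/c$ for all $c\ge1$ and $k\ge0$.*

*Proof:* Let $\delta>0$ be a sufficiently small absolute constant. Suppose first that $c^{1/3}\le k\le\delta c$. By Lemma 4, the heavy classes of a block contain at most $2k$ vertices, each with at most $2k$ outside neighbors. Split these classes into sets of at most $\lfloor c/(20k)\rfloor$ vertices. No resulting set is heavy, and the number of classes grows by at most $50k^2/c$. Lemma 5 with $q=c+\lfloor50k^2/c\rfloor$ gives
$$f(c,k)\le c+51k^2/c.$$

If $k<c^{1/3}$ and $c$ exceeds a suitable constant $c_0$, apply this bound with $\lceil c^{1/3}\rceil$ in place of $k$. It gives $f(c,k)<c+1$, so $f(c,k)\le c$.

In the remaining cases $k>\delta c$ or $c\le c_0$. There the greedy bound $c+k$ suffices, with $C=\max(51,1/\delta,c_0)$. ∎

**Theorem 8.** *For every $\zeta>0$ there is $\delta>0$ such that, whenever $c^{3/4}\le k\le\delta c$,*
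$$\Big|f(c,k)-c-\frac{k^2}{4c}\Big|\le\zeta\,\frac{k^2}{c}.$$

*Proof:* Fix a small $\zeta>0$. It suffices to prove the statement with $5\zeta$ in place of $\zeta$. Asymptotic notation refers to $\varepsilon=k/c\to0$. Note that $c\ge\varepsilon^{-4}$ and $k^2/c=\varepsilon k\ge\sqrt c$.

*Lower bound.* Put
$$s=\lceil2/\varepsilon\rceil,\qquad p=\lfloor(1-\zeta)\varepsilon k/4\rfloor,\qquad n=\lfloor\varepsilon^{-1/2}\rfloor.$$
A *gadget* is a complete $p$-partite graph with parts of size $s$, joined completely to a clique of size $c-p$. Take $n$ gadgets and a separate clique $Q$ of size $c$.

Join each part of each gadget by one edge to each vertex of $Q$, and by one edge to each part of every other gadget. Within each part, spread the ends of these edges as evenly as possible. A closed neighborhood then has at most
$$c+\max\big\{np,\ ps+\lceil(c+np)/s\rceil\big\}\le c+k$$
vertices. Moreover, each vertex has at most $k$ neighbors outside its own gadget (or outside $Q$, if it lies in $Q$).

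To color $\Gamma[v]$ with $c$ colors, first color the gadget or the clique $Q$ that contains $v$. At most $k$ vertices of $\Gamma[v]$ remain, each with at most $2k<c$ neighbors in $\Gamma[v]$. They can be colored greedily. So the graph is a $(c,k)$-graph.

Consider a proper coloring with $c+j$ colors. In each gadget at most $j$ parts receive more than one color. The monochromatic parts, over all gadgets, have distinct colors that do not appear on $Q$, so there are at most $j$ of them. Hence $np\le nj+j$, and
$$j\ge\frac{n}{n+1}\,p\ge\Big(\frac14-\zeta\Big)\varepsilon k.$$

*Upper bound.* Start from the coloring $\varphi$ of Section 3.3. Let $Y_A$ be the union of the deferred classes of block $A$. Then $|Y_A|\le2k$, and $e(u)=O(k)$ for $u\in Y_A$. Let $a(u)$ be the number of neighbors of $u$ in $Y_A$. We claim that
$$a(u)\,e(u)\le\big(\tfrac14+o(1)\big)k^2\qquad(u\in Y_A). \tag{4}$$
If $A$ has a heavy class, then by Lemma 4(b) the vertex $u$ has neighbors in $c-O(\varepsilon k)$ base classes. So $a(u)+e(u)\le(1+o(1))k$, which gives (4). If $A$ has no heavy class, then $a(u)\le P=o(k)$, and (4) again holds.

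Split the deferred classes into *pieces* of at most $M=\lceil1/(\zeta\varepsilon)\rceil$ vertices. Adding empty pieces if necessary, we may assume that each block has exactly $P_1=P+\lceil2\zeta\varepsilon k\rceil$ pieces. Fix an ordering of all the pieces of all the blocks.

*First round.* Independently in each block, choose a uniformly random injection from its pieces to its donors. Each vertex of a piece is *offered* the color of the piece's donor. The vertex is *rejected* if some outside neighbor has that color under $\varphi$, or lies in an earlier piece and was offered that color.

Reveal the choices in the fixed order. Given the past, each choice is uniform among at least $(1-2\xi)c$ donors with distinct colors. So $u$ is rejected with conditional probability at most $e(u)/((1-2\xi)c)$. We claim that the choices can be made so that all of the following hold.

1. For each $u\in Y_A$, at most $(\frac14+\zeta)\varepsilon k$ neighbors $w\in Y_A$ with $e(w)\le e(u)$ are rejected.
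2. Each block has $O(\varepsilon k)$ rejected vertices.
3. Each donor is adjacent to at most $P_1/3$ chosen donors of other blocks.

Each of these counts is a sum over the pieces of terms in $[0,M]$. The bounds on their conditional expectations sum to at most $(\frac14+o(1))\varepsilon k$ for the first count, by (4). They sum to $O(\varepsilon k)$ for the second count and to $O(\xi P_1)$ for the third. By (2), each requirement fails with probability at most
$$\exp(-\Omega_\zeta(\varepsilon k/M))\le\exp(-\Omega_\zeta(c^{1/4})).$$
There are $O(c)$ requirements per block, each determined by the choices in that block and in the $O(c^2)$ blocks adjacent to it. The dependency degree is thus polynomial in $c$, and the Local Lemma proves the claim.

Give each vertex that is not rejected the color it was offered. By requirement 3 and the strong coloring theorem, the chosen donors can be recolored with $P_1$ new colors. We now have a proper coloring of everything except the rejected vertices.

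*Second round.* In each block, partition the rejected vertices greedily into independent sets, in nondecreasing order of $e(u)$. By requirement 1, this uses at most $(\frac14+\zeta)\varepsilon k+1$ sets. Split these into sets of at most $\varepsilon^{-1/2}$ vertices. By requirement 2, this adds $o(\varepsilon k)$ sets. The rejected vertices of $A$ are therefore partitioned into independent sets $R_{A,j}$, possibly empty, with
$$1\le j\le P_2=\big\lfloor(\tfrac14+2\zeta)\varepsilon k\big\rfloor,\qquad e(R_{A,j})=O(k\varepsilon^{-1/2})=o(c).$$

A *candidate* for $(A,j)$ is a triple $(A,j,Z)$, where $Z$ is a donor of $A$ not chosen in the first round and no outside neighbor of $R_{A,j}$ currently has color $\varphi(Z)$. Each pair $(A,j)$ has at least $c/2$ candidates. Two candidates $(A,j,Z)$ and $(A',j',Z')$ for different pairs *conflict* if one of the following holds:

- $Z$ and $Z'$ are the same donor;
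- $j=j'$ and an edge joins $Z$ to $Z'$;
- $\varphi(Z)=\varphi(Z')$ and an edge joins $R_{A,j}$ to $R_{A',j'}$.

A candidate conflicts with at most $P_2+\xi c/6+e(R_{A,j})=o(c)$ others. By the independent transversal theorem, we can select one candidate for each pair with no conflicts. For each selected $(A,j,Z)$, give $R_{A,j}$ the color $\varphi(Z)$, and give $Z$ the $j$th of $P_2$ further new colors.

This is a proper coloring of $G$. The number of colors is
$$c-P+t+P_1+P_2\le c+\big(\tfrac14+5\zeta\big)\varepsilon k.\qquad∎$$

## 6. Examples for arbitrary radius

The networks in Proposition 2 and Theorem 8 have small diameter, so a slightly larger view would detect them. The next construction defeats every fixed radius, with constants that do not depend on the radius.

**Theorem 9.** *Let $r\ge1$, and let $c,k$ be positive integers with $16\sqrt c\le k\le c$. There is a $(c,k)$-graph $G$ in which every ball of radius $r$ is $c$-colorable, and*
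$$\chi(G)\ge c+\frac{k^2}{1400\,c},\qquad\chi_f(G)\ge c+\frac{k^3}{10^5c^2}.$$
*Consequently, $\beta_r(\varepsilon)\ge1+10^{-5}\varepsilon^3$ for all $r\ge1$ and $0<\varepsilon\le1$.*

*Proof:* Bollobás [3] showed that for each $d\ge3$ there are $d$-regular graphs of arbitrarily large girth in which every independent set contains at most a fraction $2\ln d/d$ of the vertices. Take such a graph $F$ with $d=27$ and girth at least $2r+2$. We call its vertices *nodes*. An independent set of $F$ contains at most a quarter of the nodes.

Put
$$b=\lfloor c/2\rfloor,\qquad s=\lceil56c/k\rceil\le\frac{57c}{k},\qquad p=\Big\lfloor\frac{k}{4s}\Big\rfloor.$$
The hypotheses give $c\ge256$, $1\le p\le c/224$ and $p\ge k^2/(456c)$.

At each node place $b$ independent sets of size $s$, called *parts*. Divide them into groups of between $p$ and $2p$ parts. Turn a group of $g$ parts into a gadget by joining its parts completely to one another and to a new clique of size $c-g$. A gadget has at most $c+2ps\le c+k/2$ vertices.

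Now add one edge between any two parts that lie in different gadgets and at equal or adjacent nodes. Spread the ends evenly within each part. Each vertex receives at most $\lceil28b/s\rceil\le k/2$ of these edges. So every closed neighborhood of the resulting graph $G$ has at most $c+k$ vertices.

A ball of radius $r$ in $G$ lies over a ball of radius $r$ in $F$, which induces a tree. At each node on one side of this tree, color the parts $1,\dots,b$. At each node on the other side, color them $b+1,\dots,2b$. Give the clique of each gadget the $c-g$ colors not used on its parts. This is a proper $c$-coloring of the ball.

Consider a schedule of duration $T$ in which every vertex is active for exactly one unit. We may assume that $T<c+p$, since otherwise the bounds below hold already. For a part $Z$, let $U(Z)$ be the time for which some vertex of $Z$ is active, and $W(Z)$ the time for which all of them are.

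Parts that are fully active at the same instant lie at distinct, pairwise nonadjacent nodes. Hence the average of $W(Z)$ over all parts is at most $T/(4b)\le2/3$. Some gadget therefore satisfies
$$\sum_Z(1-W(Z))\ge p/3,$$
where the sum is over its parts. These parts and the vertices of the gadget's clique are active at disjoint times, so
$$T\ge c+\sum_Z(U(Z)-1).$$

In a slotted schedule, either $W(Z)=U(Z)=1$, or $W(Z)=0$ and $U(Z)\ge2$. Thus $U(Z)-1\ge1-W(Z)$, and $T\ge c+p/3$.

In an arbitrary schedule, counting the total activity of $Z$ gives $s\le(s-1)U(Z)+W(Z)$. Thus $U(Z)-1\ge(1-W(Z))/s$, and $T\ge c+p/(3s)$.

The bounds on $p$ and $s$ give the two stated inequalities. For the last assertion, take $k=\lfloor\varepsilon c\rfloor$, give every vertex demand $1/c$, and let $c\to\infty$. ∎

By Proposition 1, this lower bound applies to every distance-$r$ algorithm that admits all feasible vectors with row sums at most $1+\varepsilon$. It holds even when every link knows the whole conflict graph.

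## 7. Chromatic number and fractional chromatic number

The results can be stated without reference to networks. Let $G$ be a graph with at least one vertex and maximum degree $\Delta$. Put
$$\chi^{\rm loc}=\max_v\chi(G[\Gamma[v]]),\qquad\chi_f^{\rm loc}=\max_v\chi_f(G[\Gamma[v]]).$$

**Corollary 10.** *There is an absolute constant $C$ such that every such graph satisfies*
$$\chi\le\chi^{\rm loc}+C\,\frac{(\Delta+1-\chi^{\rm loc})^2}{\chi^{\rm loc}},\qquad\chi_f\le\chi_f^{\rm loc}+C\,\frac{(\Delta+1-\chi_f^{\rm loc})^3}{(\chi_f^{\rm loc})^2}.$$

*Proof:* The first inequality is Theorem 7. For the second, combine Theorem 6 for small $\varepsilon$ with the trivial bound $\beta_1(\varepsilon)\le1+\varepsilon$. This gives $\beta_1(\varepsilon)\le1+C\varepsilon^3$ for all $\varepsilon\ge0$. Apply it to the constant demand $1/\chi_f^{\rm loc}$. ∎

Theorem 9 shows that the quadratic and cubic orders cannot be improved, even if closed neighborhoods are replaced by balls of any fixed radius.

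## 8. Concluding remarks

When the row constraints are exceeded by a small fraction $\varepsilon$, testing closed neighborhoods determines the required time up to a relative error of $(1+o(1))\varepsilon^3$ in the worst case. Information from a larger fixed distance gains at most a constant factor. For slotted schedules with $c^{-1/4}\le\varepsilon=o(1)$, the worst-case relative error at radius one is $(\frac14+o(1))\varepsilon^2$.

These results concern the information a link needs, and not its running time. The exact test of a neighborhood is a linear program that may be exponentially large in the size of that neighborhood. We have also made no attempt to optimize the absolute constants, so the sharp asymptotic bounds are established only for very small $\varepsilon$.

It would be useful to determine $\beta_1(\varepsilon)$ for moderate $\varepsilon$. We also do not know the best coefficient of $\varepsilon^3$ for $r\ge2$, or whether the coefficient $\frac14$ in Theorem 8 remains correct whenever $k/\sqrt c\to\infty$ and $k=o(c)$.

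## References

[1] R. Aharoni, E. Berger and R. Ziv. Independent systems of representatives in weighted graphs. *Combinatorica* 27, 2007.

[2] É. Bamas and L. Esperet. Distributed coloring of graphs with an optimal number of colors. In *Proc. STACS*, 2019. arXiv:1809.08140.

[3] B. Bollobás. The independence ratio of regular graphs. *Proc. Amer. Math. Soc.* 83, 1981.

[4] T. Emden-Weinert, S. Hougardy and B. Kreuter. Uniquely colourable graphs and the hardness of colouring graphs of large girth. *Combin. Probab. Comput.* 7, 1998.

[5] B. Farzad, M. Molloy and B. Reed. $(\Delta-k)$-critical graphs. *J. Combin. Theory Ser. B* 93, 2005.

[6] T. Gallai. Kritische Graphen II. *Publ. Math. Inst. Hungar. Acad. Sci.* 8, 1963.

[7] A. Ganesan. Performance of distributed mechanisms for flow admission in wireless adhoc networks. arXiv:1109.0687, 2011.

[8] A. Ganesan. Performance guarantees of distributed algorithms for QoS in wireless ad hoc networks. *IEEE/ACM Trans. Networking* 28, 2020. arXiv:1810.04109.

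[9] R. Gupta, J. Musacchio and J. Walrand. Sufficient rate constraints for QoS flows in ad-hoc networks. *Ad Hoc Networks* 5, 2007.

[10] B. Hamdaoui and P. Ramanathan. Sufficient conditions for flow admission control in wireless ad-hoc networks. *ACM Mobile Computing and Communications Review* 9, 2005.

[11] P. E. Haxell. A note on vertex list colouring. *Combin. Probab. Comput.* 10, 2001.

[12] P. E. Haxell. On the strong chromatic number. *Combin. Probab. Comput.* 13, 2004.

[13] A. D. King. Hitting all maximum cliques with a stable set using lopsided independent transversals. *J. Graph Theory* 67, 2011.

[14] M. Molloy and B. Reed. *Graph Colouring and the Probabilistic Method*. Springer, 2002.

[15] M. Molloy and B. Reed. Colouring graphs when the number of colours is almost the maximum degree. *J. Combin. Theory Ser. B* 109, 2014.

[16] B. Reed. $\omega$, $\Delta$, and $\chi$. *J. Graph Theory* 27, 1998.
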